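# Adaptive Thresholding and Rough Covariates in Partial Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a partially linear model whose covariate is a trend of Hölder order $h$ plus noise, fitted by one penalized least squares criterion or one prior. We ask for which $h$ such a fit can estimate the linear coefficient at the root-$n$ rate while adapting to the unknown Besov smoothness of the nonparametric part. For every $h$, we find the best rate exponent over all penalties and all priors. Soft thresholding is optimal when $h>1/2$. When $h<1/2$, no convex or coordinatewise procedure adapts at all. Adaptation nevertheless remains possible exactly when $h>1/4$, and it is achieved by capping the $l_1$ penalty at each resolution level. For $1/4<h<1/2$, it costs no power of $n$ over homogeneous Besov classes and an explicit power of $n$ over inhomogeneous ones.

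*Keywords:* partly linear models, wavelet thresholding, M-estimation, undersmoothing, adaptation, Bernstein–von Mises theorem.

## 1 Introduction

Let a response and a real covariate be recorded at the points $t_i=i/n$, and suppose that
$$y_i=x_i\beta_0+f(t_i)+u_i,\qquad x_i=g(t_i)+\eta_i,\qquad i=1,\dots,n, \tag{1}$$
where the $u_i$ and $\eta_i$ are independent standard normal variables. We wish to recover $\beta_0$ and $f$. The function $g$ is called the *trend* of the covariate.

The usual way to fit (1) is to minimize a single penalized sum of squares in $(\beta,f)$. Rice (1986) found that with a spline penalty, a trend can bias the estimate of $\beta_0$ unless $f$ is undersmoothed. Gannaz (2006) used the $l_1$ norm of the wavelet coefficients as penalty. She showed that the fit is then Huber's M-estimator of $\beta_0$ followed by soft thresholding, so that it does not need the smoothness of $f$. She discussed her design assumptions for polynomial trends, attributed a logarithmic loss in her rate to Rice's compromise, and left other thresholding rules for later study.

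This suggests the following question. *How rough can the trend be before every penalty must give up either the root-$n$ rate or adaptation?*

Earlier negative results concern particular procedures or unrestricted functionals. Bickel and Ritov (2003) and Ritov et al. (2014) show that a minimax estimator cannot serve as a root-$n$ plug-in for all bounded linear functionals. McGrath and Mukherjee (2022) prove that specific nuisance estimators must be undersmoothed at low regularity. Rivoirard and Rousseau (2012) and Castillo and Rousseau (2015) exhibit adaptive priors that are biased for linear functionals. For partially linear models, Yang, Cheng and Dunson (2015) treat an adaptive Gaussian process prior independent of $\beta$, under a strong assumption on the trend.

The known remedies leave the single fit. One can partial out the trend (Speckman, 1988; Robinson, 1988), take differences (Wang, Brown and Cai, 2011), change the parametrization (Walker, 2023), or correct the functional (Rosa, 2026). To our knowledge, the limits of adaptation for the single fit itself have not been determined.

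We determine them for arbitrary penalties and priors on the pair $(\beta,f)$. There are two critical values of the Hölder exponent $h$ of the trend. The first, $h=1/2$, is the limit of all convex penalties, log-concave priors and coordinatewise rules, including hard and SCAD thresholding. The second, $h=1/4$, is the limit of all penalties and priors. Between the two, a levelwise truncation of Huber's criterion is efficient for $\beta_0$ and has the best possible exponent for $f$. A corresponding prior has the same exponent and satisfies the Bernstein–von Mises theorem.

Section 2 describes the model in the wavelet domain and the procedures under comparison. Section 3 introduces the capped criterion, and Section 4 states the results. The assumptions are discussed, and the proofs given, in the Appendix.

## 2 The model and its wavelet transform

### 2.1 The setup

Let $n=2^J$ and $\ell=\log n$. An orthogonal discrete wavelet transform turns (1) into
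$$Z=A\beta_0+\theta_0+\varepsilon,\qquad A=\gamma+\xi, \tag{2}$$
where $\theta_0$ and $\gamma$ are the transforms of $f$ and $g$, and $\varepsilon,\xi$ are independent $N(0,I_n)$ vectors. A vector $\theta\in\mathbb R^n$ consists of one scaling coefficient and the levels $\theta_j=(\theta_{jk})_k\in\mathbb R^{2^j}$, $0\le j<J$. A single index $i$ runs over all $n$ coordinates, and $\|\cdot\|$ is the Euclidean norm.

Smoothness is measured by Besov bodies (Donoho and Johnstone, 1998). Let $\Theta^s_p$ be the set of vectors whose scaling coefficient is at most $\sqrt n$ in absolute value and which satisfy
$$\|\theta_j\|_p\le\sqrt n\,2^{-j(s+1/2-1/p)},\qquad 0\le j<J.$$
The case $p=\infty$ corresponds to Hölder functions, and $p<2$ allows spatially inhomogeneous ones. The bodies decrease as $p$ increases, and
$$\Theta^s_p\subset\Theta^{s'}_2,\qquad s'=s-(1/p-1/2)_+.$$

### 2.2 Joint procedures

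A *joint procedure* is a sequence, indexed by $n$, of one of the following two kinds.

* A deterministic lower semicontinuous penalty $\mathrm{pen}:\mathbb R\times\mathbb R^n\to[0,\infty]$. Then $(\hat\beta,\hat\theta)$ is a measurable global minimizer, with finite value, of $\frac12\|Z-Ab-\theta\|^2+\mathrm{pen}(b,\theta)$.
* A deterministic prior $\Pi$ on $\mathbb R\times\mathbb R^n$, possibly improper but finite on bounded sets. Then $(\hat\beta,\hat\theta)$ is a draw from the posterior, which is proportional to $e^{-\|Z-Ab-\theta\|^2/2}\,\Pi(db,d\theta)$.

The minimizer or the posterior is assumed to exist almost surely. For a prior, probabilities refer to both the data and the draw, so that rates are posterior contraction rates.

The procedure is *convex* if pen is convex or $\Pi$ is log-concave. It is *coordinatewise* if $\mathrm{pen}(b,\theta)=\mathrm{pen}_0(b)+\sum_i\mathrm{pen}_i(\theta_i)$ or if $\Pi$ is a product measure.

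## 3 Capped soft thresholding and M-estimation

Put $N_1=ne^{-\sqrt\ell}$ and choose $N_0\ge e^{\sqrt\ell}$. The scaling coefficient and the levels with $2^j<N_0$ are called *coarse*, those with $N_0\le2^j\le N_1$ *middle*, and the others *fine*. We leave $b$ and the coarse coefficients free, force the fine coefficients to vanish, and use
$$\mathrm{pen}(b,\theta)=\sum_{j\text{ middle}}\min\{\lambda\|\theta_j\|_1,\;c_j\},\qquad\lambda=\sqrt{2\ell}. \tag{3}$$
The *uncapped* version has $c_j=\infty$ and is essentially the estimator of Gannaz (2006). The *capped* version has
$$c_j=2^{j-1}+T_j,\qquad T_j=2^{2hj}/\ell^3 .$$

Let $\rho(x)=\min_v\{(x-v)^2/2+\lambda|v|\}$ be Huber's loss. Minimizing separately the two terms under the minimum in (3) gives the following.

**Proposition 1.** *Write $r=Z-Ab$. For the penalty (3), $\hat\beta$ minimizes*
$$Q(b)=\sum_{j\text{ middle}}G_j\Big(\sum_k\rho(r_{jk})\Big)+\frac12\sum_{j\text{ fine}}\|r_j\|^2,\qquad G_j(y)=\min(y,c_j). \tag{4}$$
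*At $b=\hat\beta$, a middle level of $\hat\theta$ is the soft thresholding of $r_j$ if $\sum_k\rho(r_{jk})<c_j$, and is $r_j$ itself if this sum exceeds $c_j$. In a tie it is one of the two.*

The procedure is therefore as follows.

1. Transform the response and the covariate.
2. Minimize the function (4) of one real variable.
3. Keep the coarse levels of the residual, and the middle levels whose Huber loss exceeds the cap. Soft threshold the other middle levels and discard the fine ones.

In robust terms, a whole level is rejected as an outlier when its loss is slightly larger than that of pure noise.

The Bayesian version is similar. Let $\nu$ be Lebesgue measure divided by $\sqrt{2\pi}$. Take $b$ and the coarse coefficients flat and the fine coefficients zero. Give the middle levels independently the priors
$$(\delta_0+n^{-8}\nu)^{\otimes2^j}+e^{-c_j}\nu^{\otimes2^j}. \tag{5}$$
The marginal posterior density of $b$ is then proportional to $e^{-Q(b)}$, where (4) is used with
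$$\rho(x)=-\log(e^{-x^2/2}+n^{-8}),\qquad G_j(y)=-\log(e^{-y}+e^{-c_j}). \tag{6}$$

**Remark 1.** Coordinatewise capping of the $l_1$ penalty is studied by Zhang (2010). A levelwise test between a sparse and a dense treatment appears in the hybrid SureShrink rule of Donoho and Johnstone (1995). What matters here is that the cap is placed according to the smoothness of the *trend*.

## 4 Asymptotic properties

We use three assumptions.

**(A1)** $|\beta_0|\le1$ and $\gamma\in\Theta^h_\infty$, where $h>0$.

**(A2)** The baseline smoothness $s_0>0$ satisfies $s_0+h>1/2$.

**(A3)** $1\le p\le\infty$ and $s'\ge s_0$. If $p<2$, also $s\ge1/p$.

A procedure is *root-$n$ on $\Theta$* if $\sqrt n(\hat\beta-\beta_0)=O_P(1)$ uniformly over $\theta_0\in\Theta$ and (A1). Its *exponent on $\Theta$* is the infimum of the $a>0$ for which $\mathbb P(\|\hat\theta-\theta_0\|^2>n^a)\to0$ with the same uniformity. Exponent $a$ thus means an average squared error of at most $n^{a-1+o(1)}$ for $f$. Even when $\beta_0$ is known, no estimator has exponent below the minimax value $1/(2s+1)$ on $\Theta^s_p$ (Donoho and Johnstone, 1998).

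We require the root-$n$ rate on the large class $\Theta^{s_0}_2$, and ask how well $f$ can then be estimated when it happens to be smoother.

**Theorem 1.** *Assume (A1)–(A3). Among joint procedures that are root-$n$ on $\Theta^{s_0}_2$, the smallest exponent on $\Theta^s_p$ is*
$$a^*=\begin{cases}\dfrac1{2s+1},&h>\frac12,\\[2ex] \dfrac1{2s+1-(1-2h)\max(1,2/p)},&\frac14<h\le\frac12,\\[2ex] \dfrac1{2s_0+2h},&h\le\frac14.\end{cases}$$
*The penalty (3) and the prior (5) each attain it for all $(s,p)$ simultaneously, with the following choices:*

* *for $h>1/2$, no cap and $N_0=e^{\sqrt\ell}$;*
* *for $1/4<h\le1/2$, the cap and $N_0=e^{\sqrt\ell}$;*
* *for $h\le1/4$, no cap and $N_0=\ell\,n^{1/(2s_0+2h)}$.*

*Let $\Delta_n=\langle\xi,\varepsilon\rangle/\sqrt n$, which is asymptotically $N(0,1)$. Uniformly over $\Theta_2^{s_0}$ and (A1), the penalized estimator satisfies*
$$\sqrt n(\hat\beta-\beta_0)=\Delta_n+o_P(1),$$
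*and the posterior law of $\sqrt n(b-\beta_0)$ is within $o_P(1)$ of $N(\Delta_n,1)$ in total variation.*

The limiting variance is the efficient one. For $h>1/4$, the procedures use none of $s_0$, $s$ and $p$. In particular, for $h>1/2$ the logarithmic loss in the rate of Gannaz (2006) disappears once the primary resolution level grows slowly.

The next theorem shows that the cap cannot be replaced by any of the usual rules.

**Theorem 2.** *Assume (A1)–(A2), and let a joint procedure be root-$n$ on $\Theta^{s_0}_2$. Its exponent on the single point $\theta_0=0$ is at least $1/(2s_0+2h)$ in each of the following cases:*

1. *$h\le1/4$;*
2. *$h<1/2$ and the procedure is convex;*
3. *$h\le1/2$ and the procedure is coordinatewise.*

To separate the cost of adaptation from that of undersmoothing, we also give the benchmark for known smoothness.

**Theorem 3.** *Assume (A1)–(A3) and $h\le1/2$. Among joint procedures that are only required to be root-$n$ on $\Theta^s_p$, the smallest exponent on $\Theta^s_p$ is $1/(2s+2h)$. It is attained by the uncapped procedures with $N_0=\ell\,n^{1/(2s+2h)}$.*

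Taking $(s,p)=(s_0,2)$ shows that the bound of Theorem 2 is sharp. The procedures covered there do no better, in exponent, at $f=0$ than they must do on the roughest class.

For $1/4<h<1/2$, Theorems 1 and 3 give the same exponent if and only if $p\ge2$. For example, take $s=p=1$, $h=1/3$ and $s_0=1/4$. Up to factors $n^{o(1)}$, the best squared errors for $f$ are as follows.

| Requirement | Squared error |
|---|---|
| None (minimax) | $n^{-2/3}$ |
| Joint, root-$n$ on $\Theta^1_1$ | $n^{-5/8}$ |
| Joint, root-$n$ on $\Theta^{1/4}_2$ | $n^{-4/7}$ |
| The same, and convex or coordinatewise | $n^{-1/7}$ |

**Remark 2.** The two thresholds have an informal explanation. Discarding a level of size $N$ can shift $\sqrt n\hat\beta$ by $N^{-h}\|\theta_{0,j}\|$, so the level matters once its energy exceeds $N^{2h}$. A convex or coordinatewise rule reacts to diffuse energy only when it is of order $N$. A $\chi^2$ test reacts at order $N^{1/2}$, and no test does better (Ingster and Suslina, 2003). The additional loss for $p<2$ arises because a few harmless spikes can be indistinguishable from harmful diffuse energy.

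## Conclusion

Requiring one criterion to give both a root-$n$ coefficient and an adaptive curve leads to three regimes, separated by trend smoothness $1/2$ and $1/4$. In the middle regime, a successful procedure must be nonconvex and must couple the coefficients. Capping the $l_1$ penalty by level is enough.

We have treated one covariate with known noise variances, and have determined exponents but not subpolynomial factors. The case of convex procedures at exactly $h=1/2$ is not settled.

## Appendix

### Appendix A. Discussion of the assumptions

Assumption (A2) makes the bias from the fine levels negligible. The condition $s\ge1/p$ in (A3) ensures that these levels can be discarded when estimating $f$.

The lower bounds concern joint fits, not the information in the data. By B.2, least squares on the fine levels alone is efficient under (A1)–(A2). By B.3, thresholding its residuals then gives the minimax exponent.

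Joint procedures include hierarchical priors, dependence between $b$ and $\theta$, and tuning parameters chosen by minimizing the same criterion. They do not include penalties or priors built from the observed covariate, or tuned by cross-validation.

The prior (5) can be made proper. For fixed $n$, the expected posterior mass outside a ball is continuous in the true parameters and decreases to zero as the ball grows. By Dini's theorem, it is uniformly below $1/n$ on the compact parameter set for a large enough ball. Restricting the prior to that ball changes none of the conclusions.

### Appendix B. Proofs of the main results

Constants $C$ and $c$ do not depend on $n$, and $n$ is large. We write $W=\theta_0+\varepsilon$. Sections B.1–B.3 prove the upper bounds, with all estimates uniform in the true parameters. Sections B.4–B.6 prove the lower bounds.

#### B.1 Preliminary result

**Lemma 2.** *Let $\rho$ be Huber's loss or the loss in (6). Let $U\sim N(0,1)$ and $e(x)=\mathbb E\rho(x+U)-\mathbb E\rho(U)$. Then*
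$$\rho'^2\le C\ell,\qquad -C\ell\le\rho''\le1\ \text{a.e.},\qquad\mathbb E\rho(U)=\tfrac12+O(1/n),$$
$$0\le e(x)\le C\ell\min(x^2,|x|),\qquad e'(x)^2\le2e(x)\le x^2,\qquad|e'|\le C\sqrt\ell .$$

*Proof.* The first line is immediate for Huber's loss. For (6), put $q(x)=(1+n^{-8}e^{x^2/2})^{-1}$. Then $\rho'=xq$, $\rho''=q-x^2q(1-q)$ and $x^2q\le C\ell$. Moreover
$$0\le x^2/2-\rho(x)=\log(1+n^{-8}e^{x^2/2})\le2n^{-4}e^{x^2/4},$$
which gives the expectation.

Both losses are even and nondecreasing in $|x|$, so $e\ge0$ by Anderson's inequality. Also $e(0)=e'(0)=0$, $e''\le1$ and $|e'|\le C\sqrt\ell$. These give the upper bounds on $e$. Finally, $0\le e(x-e'(x))\le e(x)-e'(x)^2/2$. ∎

#### B.2 Expansion of the criterion

Write $b-\beta_0=\delta=\alpha/\sqrt n$. For a middle level, define
$$F_j(\delta)=\sum_k\rho(W_{jk}-\delta A_{jk}),\qquad e_j=\sum_ke(\theta_{0,jk}),$$
$$m_j=\sum_k\gamma_{jk}e'(\theta_{0,jk}),\qquad\sigma_j^2=\|\gamma_j\|^2+2^j .$$
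We have $\|\gamma_j\|\le\sqrt n2^{-hj}$, and hence $\sigma_j^2\le2ne^{-c\sqrt\ell}$. With probability tending to one, simultaneously on all middle levels,
$$|F_j(0)-2^{j-1}-e_j|\le\ell^22^{j/2},\qquad|F_j'(0)+m_j|\le\ell^2\sigma_j,$$
$$\|A_j\|\le C\sigma_j,\qquad\max_k|\varepsilon_{jk}|\le\lambda-\tfrac12. \tag{7}$$

The first two bounds follow from Chebyshev's inequality, since the variances are at most $C\ell2^j$ and $C\ell\sigma_j^2$ and there are $O(\ell)$ levels. The third follows from $\mathbb P(\|\xi_j\|^2>2^{j+1})\le2^{1-j}$. The last fails with probability at most $2N_1n^{-1}e^{\lambda/2}\to0$.

On this event, with $x_j=\sigma_j|\delta|$, Taylor's formula gives for every real $\delta$
$$|F_j(\delta)-F_j(0)+\delta m_j|\le C\ell^2(x_j+x_j^2). \tag{8}$$
The sum of the right sides over the middle levels is $o(1)(|\alpha|+\alpha^2)$. We show that the same bound holds for $\sum_j|G_j(F_j(\delta))-G_j(F_j(0))|$.

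*Uncapped procedures.* Here $G_j(y)=y$, so it suffices to show that $\sum_j|m_j|=o(\sqrt n)$. If $h>1/2$, then
$$|m_j|\le C\sqrt\ell\,\|\gamma_j\|_1\le C\sqrt{n\ell}\,2^{j(1/2-h)},$$
and the sum over $2^j\ge e^{\sqrt\ell}$ is $o(\sqrt n)$. If $\theta_0\in\Theta^s_p$, then
$$|m_j|\le\|\gamma_j\|_\infty\|\theta_{0,j}\|_1\le n2^{-j(s+h)},$$
and the sum over $2^j\ge\ell n^{1/(2s+2h)}$ is $o(\sqrt n)$. This also covers $(s,p)=(s_0,2)$.

*Capped procedures, $h>1/4$.* In both versions, $0\le G_j'(y)\le\min(1,e^{c_j-y})$ almost everywhere. By (8), it suffices to bound
$$\Gamma_j=|G_j(F_j(0)-\delta m_j)-G_j(F_j(0))|.$$
Lemma 2 gives $|m_j|\le\|\gamma_j\|\sqrt{2e_j}$. Since $h>1/4$ and $2^j\ge e^{\sqrt\ell}$, we have $\ell^22^{j/2}=o(T_j)$ uniformly. There are three cases.

* If $e_j\le2T_j$, then $\Gamma_j\le|\delta m_j|\le2\ell^{-3/2}|\alpha|$.
* If $e_j>2T_j$ and $x_j\sqrt{2e_j}\le e_j/6$, then (7) gives $F_j(0)-c_j\ge e_j/3$. Hence $\Gamma_j\le x_j\sqrt{2e_j}\,e^{-e_j/6}\le Cx_j$.
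* If $x_j\sqrt{2e_j}>e_j/6$, then $\Gamma_j\le x_j\sqrt{2e_j}\le12x_j^2$.

Summing over $O(\ell)$ levels gives the required bound.

*Fine levels.* Denote restriction to these levels by the subscript $\mathrm f$. Both $\|\gamma_{\mathrm f}\|^2$ and $\|\theta_{0,\mathrm f}\|^2$ are $o(n)$, and only $o(n)$ coordinates are not fine. By (A2),
$$|\langle\gamma_{\mathrm f},\theta_{0,\mathrm f}\rangle|\le CnN_1^{-s_0-h}=o(\sqrt n).$$
Therefore $\|A_{\mathrm f}\|^2=n+o_P(n)$ and $\langle A_{\mathrm f},W_{\mathrm f}\rangle/\sqrt n=\Delta_n+o_P(1)$.

Altogether, for a single random variable $r_n=o_P(1)$ and all $\alpha\in\mathbb R$,
$$\big|Q(\beta_0+\alpha/\sqrt n)-Q(\beta_0)-\alpha^2/2+\alpha\Delta_n\big|\le r_n(|\alpha|+\alpha^2).$$
Comparison with $\alpha=0$ shows that the minimizer is $O_P(1)$. Comparison with $\alpha=\Delta_n$ then shows that it equals $\Delta_n+o_P(1)$. Dominated convergence, applied to $e^{-Q}$, gives the statement about the posterior.

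#### B.3 The nonparametric part

We work on the event (7) and on $\sqrt n|\hat\beta-\beta_0|\le\ell$. With $\delta=\hat\beta-\beta_0$, the middle levels then have $x_j=o(1)$, and the residuals satisfy $|r_{jk}-\theta_{0,jk}|\le\lambda$. Put $\bar p=\min(p,2)$, so that
$$\|\theta_{0,j}\|_{\bar p}^{\bar p}\le n^{\bar p/2}\,2^{j(1-\bar p(s+1/2))}. \tag{9}$$
The right side decreases in $j$, because $\bar p(s+1/2)>1$ by (A3).

The coarse coefficients contribute $O_P(N_0)$ to $\|\hat\theta-\theta_0\|^2$. The fine ones contribute at most $CnN_1^{-2s'}$. This is $O(n^{1/(2s+1)})$, because $s'=s$ if $p\ge2$ and $s'\ge1/2$ otherwise.

*Thresholded levels.* Soft thresholding has squared error at most $4\min(\theta_{0,i}^2,\lambda^2)$ at coordinate $i$.

Under the first component of (5), the conditional posterior is $q(r_i)\delta_0+(1-q(r_i))N(r_i,1)$. If $|\theta_{0,i}|\le\lambda$, then $1-q(r_i)\le n^{-4}$. Otherwise we use $r_i^2q(r_i)\le C\ell$. In both cases the conditional mean squared error is at most $C\min(\theta_{0,i}^2,\lambda^2)+1/n$.

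By (9), these errors sum to at most
$$1+C\ell\sum_j\min\big(2^j,\|\theta_{0,j}\|_{\bar p}^{\bar p}\big)\le C\ell^2n^{1/(2s+1)}.$$

*Kept levels.* If $e_j\le T_j/2$, then (7) and (8) give $F_j(\delta)\le c_j-T_j/4$. The penalty then thresholds level $j$, and the posterior selects the second component of (5) with probability at most $e^{-T_j/4}$. So, with probability tending to one, only levels with $e_j>T_j/2$ are kept.

By Lemma 2, $e_j\le C\ell\|\theta_{0,j}\|_{\bar p}^{\bar p}$. By (9), a kept level therefore satisfies
$$2^{j(\bar p(s+1/2)-1+2h)}\le C\ell^4n^{\bar p/2},\qquad\text{that is,}\qquad2^j\le\ell^Cn^{a^*}.$$
Its conditional mean squared error is at most $C\ell2^j$.

Adding these contributions and applying Markov's inequality proves the upper bounds in Theorems 1 and 3.

#### B.4 A two-point argument for joint procedures

We build two scenarios in which $W$ has the same law but the bias points in opposite directions. A successful joint procedure would have to distinguish them from $W$ alone.

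Let $n^c\le N\le n^{1-c}$ and $R^2\le N$, and let $H\to\infty$ with $H\le\ell$. Let $\mathcal J$ be a set of levels with $2^j\ge N$. Put $\kappa_{jk}=\sqrt n2^{-j(h+1/2)}$ for $j\in\mathcal J$, and $\kappa=0$ elsewhere. Then
$$\|\kappa\|^2\le CnN^{-2h},\qquad\|\kappa\|_\infty^2\le nN^{-2h-1}. \tag{10}$$
Let $\tau$ be a random vector in $[0,1]^n$ and $\zeta$ a vector of independent uniform signs, with $\tau,\zeta,\varepsilon,\xi$ independent. Products of vectors are coordinatewise. Assume that
$$\langle\kappa,\tau\rangle=\sqrt nH(1+o_P(1)),\qquad R^2\sum_i\kappa_i^2\,\mathbb E\tau_i^2=O(n). \tag{11}$$
Put $B=H/\sqrt n$ and $w=\sqrt{H/n}$. Both scenarios have $\theta_0=\tau\zeta$, and
$$(\beta_0,\gamma)=(0,\kappa\zeta)\qquad\text{or}\qquad(\beta_0,\gamma)=(B,-\kappa\zeta).$$
Both satisfy (A1).

**Proposition 3.** *Let a joint procedure be root-$n$ on a class $\Theta$ that contains $\tau\zeta$ with probability tending to one. Then neither of the following can hold.*

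**(I)** *In both scenarios, $\mathbb P(\|\hat\theta\|\le R)\to1$.*

**(II)** *There is a random $\theta^\circ\in[-1,1]^n$, independent of the noises and in $\Theta$ with probability tending to one, with two properties. First, the total variation distance between the laws of $W^\circ=\theta^\circ+\varepsilon$ and $W$ tends to zero. Second, $\mathbb P(\|\hat\theta\|\le R)\to1$ when the true vector is $\theta^\circ$, $\gamma=0$ and $\beta_0\in\{0,B\}$.*

*Proof.* Suppose that (I) or (II) holds.

*Step 1: a common notation.* For $D\subset\mathbb R\times\mathbb R^n$ and a function $\varphi$ of $(b,\theta)$, let
$$\mathcal L_D[\varphi]=\sup_D(\varphi-\mathrm{pen})\qquad\text{or}\qquad\mathcal L_D[\varphi]=\log\int_De^\varphi\,d\Pi,$$
according to the kind of procedure. This is monotone in $D$ and $\varphi$, convex in $\varphi$, and commutes with adding constants. Also
$$\mathcal L_D[\max(\varphi_1,\varphi_2)]\le\max(\mathcal L_D[\varphi_1],\mathcal L_D[\varphi_2])+\log2 .$$
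Let $L=-\frac12\|Z-Ab-\theta\|^2$, and let $\mathcal L^*$ be the value of $\mathcal L_D[L]$ on the whole space. If $\mathbb P((\hat\beta,\hat\theta)\in D)\to1$, then with probability tending to one
$$\mathcal L^*\le\mathcal L_D[L]+\log2 . \tag{12}$$

For $\beta\in\{0,B\}$, define
$$S_\beta=[\beta-w,\beta+w]\times\mathbb R^n,\qquad K_\beta=S_\beta\cap\{\|\theta\|\le R\}.$$
For $D=S_\beta$ or $K_\beta$, and vectors $r,z$, put
$$\Lambda_D(r,z)=\mathcal L_D\big[-\tfrac12\|r-(b-\beta)z-\theta\|^2\big],\qquad M_D(r)=\Lambda_D(r,0).$$
Expand the square. Bounding the term linear in $b-\beta$ by its values at $\pm w$ gives the first inequality below. Averaging over $\pm z$ and using convexity gives the second:
$$\Lambda_D(r,z)\le\max_\pm M_D(r\pm wz)+\tfrac12w^2\|z\|^2+\log2, \tag{13}$$
$$\Lambda_D(r,z)+\Lambda_D(r,-z)\ge2M_D(r)-w^2\|z\|^2. \tag{14}$$

*Step 2: expansion on $K=K_\beta$.* Under (I) or (II), the estimate falls in $K$ with positive probability for some choice of parameters. Hence $M_K$ is finite. We can write $M_K(r)=\Phi(r)-\|r\|^2/2$, where
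$$\Phi(r)=\mathcal L_K\big[\langle r,\theta\rangle-\|\theta\|^2/2\big]$$
is convex and $R$-Lipschitz. Let $\nabla\Phi$ be its subgradient of least norm.

Let $A=\iota\kappa\zeta+\xi$ with $\iota=\pm1$, and let $v=x/\sqrt n$ with $x$ deterministic and $|x|\le2H$. We claim that
$$M_K(W-vA)=M_K(W)+\iota xH-x^2/2+o_P(H^2). \tag{15}$$
By (10) and (11), $\langle A,W\rangle=\iota\sqrt nH+o_P(\sqrt nH)$ and $\|A\|^2=n+o_P(n)$. This accounts for the quadratic part of $M_K$.

By convexity, $\Phi(W-vA)-\Phi(W)$ lies between $-v\langle\nabla\Phi(W),A\rangle$ and $-v\langle\nabla\Phi(W-vA),A\rangle$. It is therefore enough to show, for every such $v$ including zero, that
$$\mathbb E\langle\nabla\Phi(V),A\rangle^2=O(n),\qquad V=W-vA=\tau'\zeta+\varepsilon-v\xi,$$
where $\tau'=\tau-\iota v\kappa\in[-2,2]^n$.

Given $(\tau,\zeta,V)$, the vector $\xi$ has mean $-v(\varepsilon-v\xi)/(1+v^2)$ and covariance at most $I_n$. Hence
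$$\mathbb E\langle\nabla\Phi(V),\xi\rangle^2\le R^2(1+nv^2)=o(n).$$
Given $(\tau,V)$, the signs $\zeta_i$ are independent with means $\tanh(\tau_i'V_i/(1+v^2))$. Hence, by (10) and (11),
$$\mathbb E\langle\nabla\Phi(V),\kappa\zeta\rangle^2\le R^2\|\kappa\|_\infty^2+CR^2\sum_i\kappa_i^2\big(\mathbb E\tau_i^2+v^2\kappa_i^2\big)=O(n).$$
This proves (15). The same proof gives (15) with $(W^\circ,\xi,0)$ in place of $(W,A,\iota)$; only the estimate for $\xi$ is needed.

Now $w^2\|A\|^2=O_P(H)$, and changing $x$ by $\sqrt H$ changes the right side of (15) by $o_P(H^2)$. Apply (13) to $z=\pm A$, and then (14). For $x\in\{0,\pm H\}$ this yields
$$\Lambda_K(W-xA/\sqrt n,A)=M_K(W)+\iota xH-x^2/2+o_P(H^2). \tag{16}$$
In the same way, $\Lambda_K(W^\circ,\pm\xi)=M_K(W^\circ)+o_P(H^2)$.

*Step 3: an upper bound in each scenario.* We show that
$$\mathcal L^*\le M_{K_{\beta_0}}(W)+o_P(H^2). \tag{17}$$
Write $K=K_{\beta_0}$ and $S=S_{\beta_0}$. The root-$n$ property gives $|\hat\beta-\beta_0|\le w$ with probability tending to one. Under (I), the claim follows from (12) with $D=K$ and (16) with $x=0$.

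Under (II), apply (12) to the data generated by $\theta^\circ$ with $\gamma=0$. With probability tending to one,
$$\Lambda_S(W^\circ,\xi)\le\Lambda_K(W^\circ,\xi)+\log2 .$$
The same holds with $-\xi$, since $(W^\circ,-\xi)$ has the same law as $(W^\circ,\xi)$. By (14) and Step 2,
$$0\le(M_S-M_K)(W^\circ)=o_P(H^2). \tag{18}$$

Given $(\tau,\zeta)$, the Kullback–Leibler divergence of $W\pm wA$ from $W$ is at most $w^2\|\kappa\|^2/2+nw^4/4\to0$. So the laws of $W\pm wA$ and $W^\circ$ are close in total variation. As $M_S-M_K$ is a deterministic function, (18) also holds at $W\pm wA$. Now use (12) with $D=S$, then (13) and (15). This proves (17).

*Step 4: contradiction.* In the first scenario, $\mathcal L^*\ge\Lambda_{K_B}(W-BA,A)$. In the second, $\mathcal L^*\ge\Lambda_{K_0}(W+BA,A)$. In both cases $\iota x=H$ in (16). With (17), we obtain respectively
$$M_{K_0}(W)-M_{K_B}(W)\ge H^2/4\qquad\text{and}\qquad M_{K_B}(W)-M_{K_0}(W)\ge H^2/4,$$
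each with probability tending to one. This is impossible, since $W$ has the same law in the two scenarios. ∎

#### B.5 Proof of the lower bounds in Theorems 2 and 3

Let $h\le1/2$. Put $\bar s=s_0$ for Theorem 2 and $\bar s=s$ for Theorem 3. Suppose that the exponent in question is smaller than some $a<1/(2\bar s+2h)$.

Choose $a<a_1<a_2<1/(2\bar s+2h)$, with $2ha_2<a_1$ if $h<1/2$. Set
$$N=R^2=n^{a_1},\qquad\mathcal J=\{j:n^{a_1}\le2^j\le n^{a_2}\},\qquad H=\ell^{-3/4}|\mathcal J|\asymp\ell^{1/4}.$$
Let $\tau_{jk}=\ell^{-3/4}2^{j(h-1/2)}$ for $j\in\mathcal J$, and $\tau=0$ elsewhere. Then $\tau\zeta\in\Theta^{\bar s}_\infty$. Conditions (11) hold because
$$\langle\kappa,\tau\rangle=\sqrt nH,\qquad\sum_i\kappa_i^2\tau_i^2=n\ell^{-3/2}\sum_{j\in\mathcal J}2^{-j}\le2n/N .$$
If $h<1/2$, we also have $\|\tau\|^2\le Cn^{2ha_2}=o(R^2)$. In each case below we verify (I) or (II), contradicting Proposition 3.

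**Theorem 3.** For $h=1/2$, the claim is the minimax lower bound. For $h<1/2$, we have $\|\hat\theta\|\le n^{a/2}+\|\tau\|\le R$ with probability tending to one. This is (I).

**Theorem 2, case 1.** Take $\theta^\circ=0$. The $\chi^2$ divergence of $W$ from $\varepsilon$ equals $\prod_i\cosh(\tau_i^2)-1$. It tends to zero because, for $h\le1/4$,
$$\sum_i\tau_i^4=\ell^{-3}\sum_{j\in\mathcal J}2^{j(4h-1)}=O(\ell^{-2}).$$
As $n^a\le R^2$, (II) holds.

**Theorem 2, case 2.** In either scenario, let $\hat y=A\hat\beta+\hat\theta$ be the fitted vector. Let $\hat y^\circ$ be the fit to the data $(Z-\theta_0,A)$, whose nonparametric part is zero. Put
$$\varphi(y)=\min(1,\|y-A\beta_0\|/R).$$
The assumed rates give $\mathbb E\varphi(\hat y^\circ)\to0$. We claim that
$$|\mathbb E\varphi(\hat y)-\mathbb E\varphi(\hat y^\circ)|\le\|\tau\|/R. \tag{19}$$

For a convex penalty, adding the variational inequalities of the two minimizers gives $\|\hat y-\hat y^\circ\|^2\le\langle\theta_0,\hat y-\hat y^\circ\rangle$. This implies (19).

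For a log-concave prior, first restrict it to a large ball. Linear images of finite log-concave measures are log-concave (Borell, 1975). So, for any data, the posterior of $y=Ab+\theta$ is $e^{-\|y\|^2/2}$ times a log-concave measure. Under such a law, a 1-Lipschitz function has variance at most one (Brascamp and Lieb, 1976).

Along the data $Z-t\theta_0$, the derivative in $t$ of the posterior mean of $\varphi$ is $-\mathrm{Cov}(\varphi(y),\langle\theta_0,y\rangle)$. This is at most $\|\tau\|/R$ in absolute value. Integrating over $0\le t\le1$ and letting the ball grow proves (19).

Thus $\|\hat y-A\beta_0\|=o_P(R)$. The root-$n$ property then gives $\|\hat\theta\|=o_P(R)$, which implies (I).

**Theorem 2, case 3.** We first associate with each coordinate a nondecreasing function $D_i$.

For a penalty, let $D_i(x)$ be the smallest minimizer of $(x-v)^2/2+\mathrm{pen}_i(v)$. Adding the two optimality inequalities shows that any minimizer at $x$ is at most any minimizer at $x'>x$.

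For a product prior, let $D_i(x)$ be the $U_i$-quantile of the law proportional to $e^{-(x-v)^2/2}\Pi_i(dv)$, with independent uniform variables $U_i$. These laws have monotone likelihood ratio, so $D_i$ is nondecreasing. A posterior draw is obtained by drawing $\hat\beta$ from its marginal and setting $\hat\theta_i=D_i(Z_i-A_i\hat\beta)$.

Put $\omega=2\ell^{-3/4}$. We have $\|\tau\|_\infty\le\omega/2$ and $w\|A\|_\infty=o_P(\omega)$. So in both scenarios, and also when $\theta_0=\gamma=0$, with probability tending to one
$$D_i(\varepsilon_i-\omega)\le\hat\theta_i\le D_i(\varepsilon_i+\omega)\qquad\text{for all }i. \tag{20}$$
Let
$$Y_i^\pm=[D_i(\varepsilon_i\pm\omega)]_+^2/N,\qquad\pi_i^\pm=\mathbb E\big(1-e^{-Y_i^\pm}\big).$$
The assumed rate at $\theta_0=0$, together with (20), gives $\sum_iY_i^-=o_P(1)$. By independence, $\prod_i(1-\pi_i^-)\to1$, and hence $\sum_i\pi_i^-\to0$.

The likelihood ratio of $N(\omega,1)$ to $N(-\omega,1)$ is $e^{2\omega x}$, which is at most 2 for $x\le2\sqrt\ell$. Therefore $\pi_i^+\le2\pi_i^-+o(1/n)$, uniformly in $i$. It follows that $\sum_i\pi_i^+\to0$, and so $\sum_iY_i^+=o_P(1)$.

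By (20), the positive part of $\hat\theta$ has squared norm $o_P(N)$ in both scenarios. The negative part is treated symmetrically, and (I) follows. ∎

#### B.6 Proof of the lower bound in Theorem 1

For $h\ge1/2$, the claim is the minimax lower bound. For $h\le1/4$ it follows from Theorem 2. For $1/4<h<1/2$ and $p\ge2$ it follows from Theorem 3.

It remains to treat $1/4<h<1/2$ and $p<2$. We match moments, as is done in the estimation of nonsmooth functionals (Lepski, Nemirovski and Spokoiny, 1999) and in tolerant testing (Kania et al., 2025).

Here $1/a^*=2s'+4h/p\ge2s_0+2h>1$. Suppose that the exponent on $\Theta^s_p$ is smaller than some $a<a^*$. Choose $a_1\in(a,a^*)$, and let $\mathcal J$ consist of one level, of size $N\asymp n^{a_1}$. Put
$$H=\ell,\qquad R^2=N/\ell^5,\qquad\bar\tau=\ell N^{h-1/2},\qquad d=\lceil\ell\rceil .$$

*Two laws with the same moments.* Let $z_0<\dots<z_d$ maximize $\prod_{k<l}|z_k-z_l|$ over $[0,1]$. Then $z_0=0$, and the Lagrange basis polynomials $L_k$ satisfy $|L_k|\le1$ on $[0,1]$. Markov's inequality for polynomials gives $|L_k'|\le2d^2$ there.

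Put $b_k=L_k(\bar\tau^2)$. Since $L_k(0)=0$ for $k\ge1$,
$$\sum_{k\ge1}|b_k|\le\omega:=2d^3\bar\tau^2=o(\bar\tau),\qquad b_0\ge1-\omega .$$
By the interpolation formula, the two measures
$$\sum_k(b_k)_+\delta_{z_k}\qquad\text{and}\qquad\delta_{\bar\tau^2}+\sum_k(b_k)_-\delta_{z_k}$$
have equal moments of orders $0,\dots,d$. Their common mass lies in $[1,1+\omega]$. Normalize them to probability laws $\mu_0$ and $\mu_1$. Then $\mu_0(\{0\})\ge1-\omega$ and $\mu_1(\{\bar\tau^2\})\ge1-\omega$.

On the chosen level, take the $\tau_i^2$ independent with law $\mu_1$. Take the $\theta_i^\circ$ independent and symmetric, with squares of law $\mu_0$. Both vectors vanish on the other levels.

*Membership and (11).* We have
$$\mathbb E\|\theta^\circ\|_p^p+\mathbb E\|\tau\|^2\le C\ell^5N^{2h}. \tag{21}$$
The constraints for $\theta^\circ\in\Theta^s_p$ and $\tau\zeta\in\Theta^{s_0}_2$ are respectively
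$$\|\theta^\circ\|_p^p\le N^{2h}\big(n/N^{1/a^*}\big)^{p/2},\qquad\|\tau\|^2\le N^{2h}\,n/N^{2s_0+2h}.$$
Both right sides exceed (21) by a power of $n$. So both constraints hold with probability tending to one.

Next, $\mathbb E|\sum_i\tau_i-N\bar\tau|\le N\omega=o(N\bar\tau)$, which gives the first condition in (11). The second follows from (10) and (21).

Under $\theta^\circ$, we have $\|\hat\theta\|\le n^{a/2}+\|\theta^\circ\|\le R$ with probability tending to one. This uses (21), $\|\theta^\circ\|^2\le\|\theta^\circ\|_p^p$ and $2h<1$.

*Indistinguishability.* Let $q_0$ and $q_1$ be the densities of one coordinate of $W^\circ$ and of $W$ on the chosen level, and let $\phi$ be the standard normal density. The mixing laws are supported in $[-1,1]$ and have equal moments up to order $2d$. Also $q_0\ge\phi/2$. Expanding $(q_1-q_0)/\phi$ in Hermite polynomials gives
$$\int\frac{(q_1-q_0)^2}{q_0}\le2\sum_{k>2d}\frac4{k!}=o(1/n).$$
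The $\chi^2$ divergence between the product laws therefore tends to zero. Thus (II) holds with $\Theta=\Theta_2^{s_0}$, contradicting Proposition 3. ∎
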